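# The cost of using only posterior marginals in fixed-budget Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an optimizer can exploit correlation among $K$ arms when its acquisition function sees only the posterior mean and variance of each arm. Such *marginal rules* include BayesGap, upper confidence bounds (UCB) and expected improvement (EI). We consider the worst case over centred Gaussian priors with variances at most one, at a fixed noise level, as $K\to\infty$ with budgets that are powers of $K$ up to logarithms. To match what an unrestricted policy achieves with $T$ pulls, a marginal rule needs about $\sqrt{KT}$ pulls. That many suffice for uniform sampling followed by UCB. BayesGap, UCB and EI on their own fail with $K^\alpha$ pulls for every $\alpha<1$, on priors that Thompson sampling solves with $(\log K)^6$ pulls. For budgets $N$ polynomially between $T$ and $\sqrt{KT}$, the least excess simple regret of a marginal rule is $\sqrt{2\log(KT/N)}-\sqrt{2\log N}+o(1)$. We prove this formula for $T=(\log K)^6$, and for polynomial $T$ when the marginals are read to inverse polylogarithmic precision.

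## 1 Introduction

We consider the search for the best of $K$ correlated arms with far fewer than $K$ noisy evaluations. Most arms will never be pulled, so success depends on what each pull reveals about the others.

Automatic model selection is a typical instance. The arms are grouped into classes of models, and the arms of one class differ in their hyper-parameters. Hoffman, Shahriari and de Freitas (2013) designed BayesGap for such problems. Its error bound involves the prior only through the variances of the arms, and the proof assumes that each arm is pulled once. They conjecture that using all of the prior information should give much stronger bounds.

Correlation can enter such a method in two places: in the *inference*, and in the *decision* of what to pull. BayesGap uses it in the first. It computes the exact joint posterior, then discards everything except the mean and variance of each arm. UCB, EI and probability of improvement do the same. We ask how much any method of this design can achieve.

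In this work we show that a marginal rule needs about $\sqrt{KT}$ pulls to compete with the Bayes-optimal policy of budget $T$ on every prior. The lower bound allows unlimited memory, randomization and computation. It is attained by a familiar recipe: a random initial design, followed by UCB. The random design matters, since without it UCB needs $K^{1-o(1)}$ pulls, as do EI and BayesGap.

The table summarizes the case $T=(\log K)^6$ with a budget of $N=K^\alpha$, $0<\alpha<1$. It gives the worst-case excess regret over centred priors with variances at most one, in units of $\sqrt{2\log K}$ as $K\to\infty$.

| Method | Excess regret |
|---|---|
| BayesGap, UCB, EI | at least $1-\sqrt\alpha$ |
| Best marginal rule | exactly $(\sqrt{1-\alpha}-\sqrt\alpha)_+$ |

## 2 Related work

The closest work is that of Wüthrich et al. (2021), who study noiseless optimization of a Gaussian vector with $N\ll K$ evaluations. They show that variants of EI and UCB obtain roughly a fraction $\sqrt{\log N/\log K}$ of the expected maximum for every covariance. Independent arms make this tight for all policies. Our benchmark is instead the best policy *for the same prior*, so we measure how much of the available correlation a method uses.

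Several authors have identified weaknesses of particular acquisition functions. Astudillo et al. (2021) show that EI can be arbitrarily suboptimal when evaluation costs vary. Lattimore and Szepesvári (2017) and Russo and Van Roy (2014b) give examples in which optimism neglects informative actions. Related concerns motivate the knowledge gradient (Frazier et al., 2009) and entropy search (Hennig and Schuler, 2012), which use the joint posterior. We know of no earlier lower bound for all marginal rules.

For linear bandits, methods based on experimental design use the feature vectors directly (Soare et al., 2014; Yang and Tan, 2022; Balagopalan et al., 2026). They are therefore not marginal rules.

We borrow several tools. The analysis of Thompson sampling follows Russo and Van Roy (2014a) and Srinivas et al. (2010). The effect of uniform sampling on a covariance matrix is known from the Nyström method (Bach, 2013; El Alaoui and Mahoney, 2015). Planted blocks are a standard device in lower bounds for matrix approximation (Musco and Woodruff, 2017).

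## 3 Problem formulation

The vector of means is $\mu\sim\mathcal N(0,G)$, with $G_{kk}\le1$ for all $k$. Pulling arm $k$ returns $\mu_k$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is fixed. A policy spends its budget and recommends an arm $\Omega$. Its simple regret is $R=\mu^*-\mu_\Omega$, where $\mu^*=\max_k\mu_k$. All probabilities include the draw of $\mu$. Let $R_T^*(G)$ be the infimum of $\mathbb ER$ over policies with budget $T$ that know $G$.

Write $\hat\mu_{kt}$ and $\hat\sigma_{kt}$ for the posterior mean and standard deviation of $\mu_k$ after $t$ pulls, computed under the true $G$.

A **marginal rule** is a possibly randomized procedure that is not given $G$. Before each decision it receives the list $(\hat\mu_{kt},\hat\sigma_{kt})_{k\le K}$. It may use $K$, $\sigma$, its budget, and all earlier lists, actions and rewards. It is a **rounded rule** if the entries are first rounded to the nearest multiple of $\xi=1/\lceil(\log K)^p\rceil$, where $p\ge2$ is any fixed constant.

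The quantity we study is
$$
\mathcal E=\inf_{\text{marginal rules with budget }N}\ \sup_G\ \big(\mathbb ER-R_T^*(G)\big).
$$
We write $\mathcal E^{\rm round}\ge\mathcal E$ for the same quantity over rounded rules.

Throughout, let
$$
\ell=\log K,\qquad \phi(x)=\sqrt{2\log x},\qquad \omega=\frac{\log\ell}{\sqrt\ell}.
$$
Except in Theorem 3 and the appendix, we fix $0\le\tau<\alpha<1$, set
$$
N=\lfloor K^\alpha\rfloor,\qquad T=\lceil K^\tau\ell^6\rceil,
$$
and take $K$ large. Implied constants may depend on $\alpha,\tau,\sigma,p$. If $x$ is at least a fixed positive power of $K$, multiplying it by a fixed power of $\ell$ changes $\phi(x)$ by $O(\omega)$.

We use the following standard facts (Adler and Taylor, 2007).

- The maximum of $M$ centred Gaussian variables of variance at most one has mean at most $\phi(M)$. It exceeds $x\ge0$ with probability at most $Me^{-x^2/2}$. For independent standard variables the mean is $\phi(M)-O(\log\log M/\sqrt{\log M})$.
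- If the variables are jointly Gaussian, their maximum deviates from its mean by more than $x$ in a given direction with probability at most $e^{-x^2/2}$.
- (Sudakov–Fernique.) Of two centred Gaussian vectors, one with larger variances of all pairwise differences has the larger expected maximum.

Let $Q$ denote the standard normal tail function. A standard normal $g$ has $\Pr(|g|>x)\le e^{-x^2/2}$ and $\mathbb E(|g|-x)_+\le e^{-x^2/2}$ for $x\ge0$. Hence every event $E$ satisfies
$$
\mathbb E\big[\max_k|\mu_k|\,\mathbf 1_E\big]\le2\sqrt\ell\,\Pr(E)+1/K.\tag{1}
$$

## 4 Flat and active classes

Our examples consist of independent classes of arms. In a *flat* class all arms share one standard normal mean, as for a model whose hyper-parameters have no effect. In an *active* class $\mu_k=x_k^\top\theta$, where $\theta$ is standard normal and the $x_k$ are many nearly orthogonal vectors in low dimension. An active class has a large maximum that is cheap to locate. Its arms nevertheless have the same prior marginals as flat arms when $\|x_k\|=1$.

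The vectors come from the restricted isometry property of random sign matrices (Foucart and Rauhut, 2013, Theorem 9.2):

> **(RIP)** For $2\le q\le K$ and $0<\gamma<1$, there are $K$ unit vectors in dimension at most $Cq\gamma^{-2}\log(eK)$ such that the Gram matrix of any $q$ or fewer has its eigenvalues in $[1-\gamma,1+\gamma]$. Here $C$ is an absolute constant.

With $q=2$ and $\gamma=1/\ell$, this gives vectors in dimension $O(\ell^3)$ with pairwise inner products at most $1/\ell$. We call an active class built from these vectors *standard*.

By Thompson sampling we mean pulling the maximizer of a draw from the *joint* posterior, and finally recommending the largest posterior mean. The variant that samples each marginal independently is a marginal rule.

**Lemma 1.** *Suppose a prior consists of $F\ge1$ flat classes and $S\ge K^c$ active arms, where $c>0$ is fixed and $\log(S/F)\ge\ell^{3/4}$. Suppose the active arms have a covariance matrix of rank $O(K^\tau\ell^3)$, and $\mathbb E(\mu_k-\mu_{k'})^2\ge2-4/\ell$ for distinct active arms. Then $\mathbb E\mu^*\ge\phi(S)-O(\omega)$, and Thompson sampling with $T$ pulls has $\mathbb ER=O(\ell^{-1/2})$.*

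*Proof.* By Sudakov–Fernique, the expected maximum over the active arms is at least $\sqrt{1-2/\ell}$ times that of $S$ independent standard normals. This gives the first claim.

The expected maximum over the flat arms is at most $\phi(F)$, and $\phi(S)-\phi(F)\ge\log(S/F)/\phi(K)$. The two expectations thus differ by at least $\ell^{1/4}/2$. By concentration, the best arm $k^*$ is flat with probability at most $2e^{-\sqrt\ell/32}$.

Given the first $t$ observations, the next arm $a_{t+1}$ has the same law as $k^*$ and is independent of $\mu$. Therefore
$$
\mathbb E(\mu^*-\mu_{a_{t+1}})=\mathbb E(\mu_{k^*}-\hat\mu_{k^*t})\le2\sqrt\ell\ \mathbb E\hat\sigma_{a_{t+1},t}+1/K.
$$
Here we used $\mathbb E(\mu_k-\hat\mu_{kt}-2\sqrt\ell\,\hat\sigma_{kt})_+\le K^{-2}$ for each $k$.

Let $G'$ be the prior covariance of the sequence of active arms pulled, with repetitions. The chain rule for determinants, together with $\log(1+v/\sigma^2)\ge v/(1+\sigma^2)$ for $0\le v\le1$, gives
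$$
\sum_{t:\ a_{t+1}\text{ active}}\hat\sigma_{a_{t+1},t}^2\le(1+\sigma^2)\log\det(I+\sigma^{-2}G').\tag{2}
$$
The log-determinant is at most $\operatorname{rank}(G')\log(1+T/\sigma^2)=O(T/\ell^2)$.

Each pull is flat with the same probability as $k^*$. By Cauchy–Schwarz, the average of $\mathbb E\hat\sigma_{a_{t+1},t}$ over $t<T$ is therefore $O(1/\ell)$. The final recommendation has expected value at least that of each $a_{t+1}$, which proves the second claim. ∎

## 5 Lower bounds

We begin with BayesGap. For an exploration constant $\beta>0$, it forms the bounds $U_k=\hat\mu_k+\beta\hat\sigma_k$ and $L_k=\hat\mu_k-\beta\hat\sigma_k$, and the gaps $B_k=\max_{i\ne k}U_i-L_k$. It then pulls whichever of $J=\arg\min_kB_k$ and $j=\arg\max_{k\ne J}U_k$ has the wider interval.

Call a policy *variance-seeking* if it never pulls an arm when two other arms have the same posterior mean and strictly larger posterior variance. EI has this property, as does UCB with a positive coefficient.

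So does BayesGap, for any positive values of $\beta$ computed from the history. To see this, suppose two arms have larger upper bounds than arm $k$. Then $k\ne j$. If $k=J$ were pulled, we would have $U_j>U_J$ and $U_j-L_j\le U_J-L_J$. These imply $L_j>L_J$, and so
$$
B_j\le U_j-L_j<U_j-L_J=B_J,
$$
a contradiction. This is essentially Lemma B2 of Hoffman et al. (2013), which follows Gabillon et al. (2012).

**Theorem 1.** *Fix $0<\alpha<1$. For all large $K$ there is a prior on which Thompson sampling with $\lceil\ell^6\rceil$ pulls has $\mathbb ER=O(\ell^{-1/2})$, while every variance-seeking policy with $N$ pulls has*
$$
\mathbb ER\ge(1-\sqrt\alpha)\sqrt{2\ell}-O(\omega).
$$
*For these policies, $\Pr(R>\epsilon)\to1$ for every fixed $\epsilon$.*

*Proof.* Take $N+2$ flat classes of one arm each. Put the other arms in a standard active class, scaled to have variances $1-1/\ell$. Lemma 1 applies with $\tau=0$. It gives the claim about Thompson sampling, and $\mathbb E\mu^*\ge\phi(K)-O(\omega)$.

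At least two flat arms are always unpulled, and these have mean zero and variance one. By induction, a variance-seeking policy never pulls an active arm. Its recommendation is therefore independent of the active means.

It follows that $\mu_\Omega$ is bounded by the maximum of $N+3$ centred Gaussian variables: the flat means and one active mean. Hence $\mathbb E\mu_\Omega\le\phi(N+3)$. The last claim follows from the tail bound for this maximum and the concentration of $\mu^*$. ∎

Up to $o(1)$, this is the regret of $N$ noiseless pulls on $K$ independent arms. On this prior, BayesGap gains nothing from the correlation.

A rule that sometimes pulls random arms would solve this example. To defeat every marginal rule, we make the active arms rare and all prior variances equal.

**Theorem 2.** *Fix $0\le\tau<\alpha<(1+\tau)/2$. In each case below, for all large $K$ there is a prior with unit variances on which Thompson sampling with $T$ pulls has $\mathbb ER=O(\ell^{-1/2})$. When its arms are labelled uniformly at random, the following holds for rules with $N$ pulls.*

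*(a) If $\tau=0$, every marginal rule has $\mathbb ER\ge(\sqrt{1-\alpha}-\sqrt\alpha)\sqrt{2\ell}-O(\omega)$.*

*(b) For any $\tau$, every marginal rule has $\mathbb ER\ge(\sqrt{(1+\tau)/2}-\sqrt\alpha-o(1))\sqrt{2\ell}$.*

*(c) If $\tau>0$, every rounded rule has $\mathbb ER\ge(\sqrt{1+\tau-\alpha}-\sqrt\alpha)\sqrt{2\ell}-O(\omega)$.*

*In each case these rules have $\Pr(R>\epsilon)\to1$ for every fixed $\epsilon$. This holds even if the rule knows the prior up to the labelling.*

*Proof.* We first give an argument common to the three cases. Partition the arms into groups of size at most $K/(2(N+1))$. Call an arm *fresh* until some arm of its group is selected, and count the recommendation as one last selection. Suppose the rule is shown $(0,1)$ for every fresh arm, and the true or rounded marginals for the others.

Condition on $\mu$, the noise, the rule's randomness, and the labels of the arms that are no longer fresh. Everything shown so far is a function of these. In particular, the marginal of a non-fresh arm depends only on its identity, the identities of the pulled arms, and the rewards. The remaining labels are therefore still uniformly assigned, and selecting a fresh label selects a uniformly random fresh arm.

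If necessary, continue after the run until $N+1$ groups have been opened. The law of this sequence of groups does not depend on $\mu$. Hence $\Omega$ lies in one of $N+1$ random groups that are independent of $\mu$.

At least $K/2$ arms are fresh at each opening. If there are $S$ active arms and no group mixes the two types, the number $Z$ of active groups opened satisfies
$$
\mathbb EZ\le2(N+1)S/K.\tag{3}
$$

**Cases (a) and (b).** Take $m$ standard active classes of $b$ arms each, so that $S=mb$. Split the other arms into $F\le\lceil K/b\rceil$ flat classes of size at most $b$. The groups are the classes. Since classes are independent, fresh arms have marginals exactly $(0,1)$. The opened groups contain at most $M=N+1+bZ$ distinct Gaussian variables, so
$$
\mathbb E\mu_\Omega\le\mathbb E\phi(M).
$$

For (a), set $m=1$ and $b=\lfloor K/(N\ell)\rfloor$. Then $F=O(N\ell)$, and Lemma 1 applies because $\alpha<1/2$. It gives $\mathbb E\mu^*\ge\phi(K/N)-O(\omega)$. By (3), $\Pr(Z\ge1)=O(1/\ell)$. Thus
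$$
\mathbb E\mu_\Omega\le\phi(N+1)+O(\ell^{-1/2}),
$$
which proves the bound.

For (b), set $m=\lfloor K^\tau\rfloor$ and $b=\lfloor K^{(1-\tau)/2}e^{\ell^{3/4}}\rfloor$. The groups are small enough because $\alpha<(1+\tau)/2$. We have
$$
S=\Theta\big(K^{(1+\tau)/2}e^{\ell^{3/4}}\big),\qquad F=O\big(K^{(1+\tau)/2}e^{-\ell^{3/4}}\big),
$$
so Lemma 1 applies. By (3), $\mathbb EM\le(N+1)(1+2e^{2\ell^{3/4}})$. Concavity of $\phi$ gives $\mathbb E\mu_\Omega\le(\sqrt\alpha+o(1))\sqrt{2\ell}$, which proves the bound.

**Case (c).** Here a single active class stays hidden even after many of its arms have been pulled. Set
$$
\gamma=\frac{\xi^2}{24\ell},\qquad q=\lfloor\gamma^2K^\tau\rfloor,\qquad S=\Big\lfloor\frac{qK}{N\ell}\Big\rfloor.
$$
Build one active class from $S$ of the vectors given by (RIP). Its rank is $O(K^\tau\ell)$. Split the other arms into $O(N)$ flat classes of size at most $K/(2(N+1))$. Since $S=K^{1+\tau-\alpha}\ell^{-O(1)}$ and $1+\tau-\alpha>\alpha$, Lemma 1 applies.

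The groups are now the flat classes and the individual active arms. Consider an idealized run in which the rule is shown $(0,1)$ for all fresh arms. Each group contains one Gaussian variable, so this run has $\mathbb E\mu_\Omega\le\phi(N+1)$.

Couple the real run to the idealized one, using the same means, labels, noise and randomness. They coincide unless, in the idealized run, the true marginal of some fresh active arm fails to round to $(0,1)$.

By (3), $\Pr(Z\ge q)\le4/\ell$. While fewer than $q$ active arms have been pulled, a fresh active arm has posterior variance at least $1-\gamma$. Indeed, even given the exact means of the pulled arms, its conditional variance is at least the least eigenvalue of a Gram matrix of at most $q$ vectors. Its standard deviation therefore rounds to $1$.

Given the labelling, the idealized run is an ordinary policy, so Lemma A1 applies. The probability that any arm has $|\hat\mu_{kt}|\ge\xi/2$ at a time when $\hat\sigma_{kt}^2\ge1-\gamma$ is at most
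$$
2Ke^{-\xi^2/(8\gamma)}=2K^{-2}.
$$
The runs thus differ with probability $O(1/\ell)$. By (1), the real run has $\mathbb E\mu_\Omega\le\phi(N+1)+O(\ell^{-1/2})$, which proves the bound.

**Probability of error.** In each case, outside an event of probability $o(1)$, $\mu_\Omega$ is one of $K^{\alpha+o(1)}$ variables whose indices are independent of $\mu$. In case (b) this uses Markov's inequality for $M$. Hence $\mu_\Omega\le(\sqrt\alpha+o(1))\sqrt{2\ell}$ with probability tending to one. Concentration of $\mu^*$ completes the proof. ∎

**The squared exponential kernel.** Hoffman et al. (2013) correlate the arms of a class through the kernel $e^{-\|x-x'\|^2}$. Case (a) also holds for this kernel, in dimension $d=O(\ell^3)$, if Thompson sampling is given $e^{O((\log\ell)^2)}=K^{o(1)}$ pulls.

Let the points of a flat class coincide. Place the active arms at $\sqrt{\log\ell}\,x_k$, where the $x_k$ are the vectors of a standard class. Their correlations are at most $\ell^{-2(1-1/\ell)}\le1/\ell$, so the lower bound is unchanged.

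Their covariance equals $\mathbb E(x_k^\top x_{k'})^Y$, where $Y$ is Poisson with mean $2\log\ell$. Let $P=\lceil4\log_2\ell\rceil$. The terms with $Y\le P$ have total rank at most $(d+1)^P$. The rest form a positive semidefinite matrix with diagonal at most $2^{-P}\mathbb E2^Y\le\ell^{-2}$. With $T'$ pulls, the log-determinant in (2) is therefore at most
$$
(d+1)^P\log(1+T'/\sigma^2)+T'/(\sigma^2\ell^2).
$$
For $T'=\lceil(d+1)^P\ell^3\rceil$ this is $O(T'/\ell^2)$, which is all that the proof of Lemma 1 needs.

## 6 A matching marginal rule

We now show that the threshold $\sqrt{KT}$ can be reached on every prior. The argument has three steps, stated here without logarithmic factors.

First, $N$ uniform pulls reduce the operator norm of the posterior covariance to $K/N$. Second, from such a posterior any policy with $T$ pulls can learn appreciably about only $KT/N$ arms. Third, $N$ pulls of UCB produce an incumbent that each single arm beats with probability at most $1/N$. A competitor therefore beats the incumbent with probability about $KT/N^2$.

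For a budget $N$ and parameters $0<\epsilon\le1$ and $0<\delta<1$, define
$$
\zeta=\log\frac{5KN}\delta,\qquad \Lambda=\frac{256(1+\sigma^2)\zeta^2}{\epsilon^3},\qquad r=\Big\lceil\frac{2\sigma^2\zeta}{\epsilon^2}\Big\rceil,\qquad n=\Big\lfloor\frac N{2r}\Big\rfloor.
$$
Assume $N\ge2\Lambda$, and let $z=Q^{-1}(\Lambda/N)\ge0$. The index below is a posterior quantile, as in Kaufmann et al. (2012).

> **Algorithm 1** Uniform sampling followed by UCB
>
> 1. Pull $\lceil N/2\rceil$ arms chosen independently and uniformly.
> 2. For $i=1,\dots,n$:
>    - choose an arm $k_i$ whose index $\hat\mu_k+z\hat\sigma_k$ is within $\epsilon$ of the largest;
>    - pull it $r$ times, and let $\bar y_i$ be the average of these rewards.
> 3. Recommend the arm $k_i$ with the largest $\bar y_i$.

This is a marginal rule, and it does not need to know $T$. Its guarantee holds at every finite $K$.

**Theorem 3.** *Let $\mu\sim\mathcal N(0,G)$ with $G_{kk}\le1$, and let $\Omega$ be the output of Algorithm 1 with $N\ge2\Lambda$. Let $\Omega'$ be the output of any policy with budget $T$, run on the same $\mu$ with independent noise and randomness. This policy may know $G$. Then, for all $h\ge0$,*
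$$
\Pr\big(\mu_{\Omega'}>\mu_\Omega+4\epsilon+h\big)\le\delta+\Big(1+\frac{\Lambda KT}N\Big)Q(z+h).
$$
*For $h=0$ the right side equals $\delta+\Lambda/N+\Lambda^2KT/N^2$.*

*Proof.* By Lemma A3, except with probability $Ke^{-\zeta}$, the posterior covariance after step 1 has operator norm at most
$$
\lambda=32(1+\sigma^2)K\zeta/N.
$$
Further pulls preserve this bound.

Let $E$ be the event that $|\mu_k|\le\sqrt{2\zeta}$ for all $k$ and $|\bar y_i-\mu_{k_i}|\le\epsilon$ for all $i$. It fails with probability at most $(K+N)e^{-\zeta}$.

Write $y_i^*=\max_{i'\le i}\bar y_{i'}$, with $y_0^*=-\infty$. Call round $i$ *settled* if the index of $k_i$ at the start of that round is at most $y_{i-1}^*+\epsilon$. We first show that some round is likely to be settled.

Let $I_i$ indicate that $\bar y_i>y_{i-1}^*+\epsilon$. In an unsettled round, $\mu_{k_i}>y_{i-1}^*+\epsilon$ has posterior probability at least $Q(z)=\Lambda/N$. The noise is symmetric, so $I_i=1$ has conditional probability at least $\Lambda/(2N)$. The conditional mean of $e^{-I_i}$ is then at most $e^{-\Lambda/(4N)}$. Consequently,
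$$
\mathbb E\exp\Big(\frac\Lambda{4N}\,\#\{\text{unsettled rounds}\}-\sum_{i\le n}I_i\Big)\le1.\tag{4}
$$

On $E$ all the averages lie in an interval of length $2\sqrt{2\zeta}+2\epsilon$, so
$$
\sum_iI_i\le3+2\sqrt{2\zeta}/\epsilon\le6\zeta/\epsilon.
$$
Also $r\le2(1+\sigma^2)\zeta/\epsilon^2$ and $n\ge N/(4r)$, so $n\Lambda/(4N)\ge8\zeta/\epsilon$. By (4) and Markov's inequality, the probability that $E$ holds and no round is settled is at most $e^{-\zeta}$.

Now condition on the history of Algorithm 1 at the start of its first settled round $i$, and put $u=y_{i-1}^*+2\epsilon+h$. Since $\hat\sigma_k\le1$, every arm satisfies
$$
\hat\mu_k+(z+h)\hat\sigma_k\le u.
$$
Under this conditioning $\mu$ is Gaussian. The competitor is still a policy with $T$ pulls, because its noise and randomness are independent of $\mu$ and of this history.

When the operator norm is at most $\lambda$, apply Lemma A2 with $x=\epsilon$ and $\eta=\epsilon^2/(2\zeta)$. Since $T\lambda/\eta\le\Lambda KT/N$, the conditional probability that $\mu_{\Omega'}>u+\epsilon$ is at most
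$$
Ke^{-\zeta}+(1+\Lambda KT/N)\,Q(z+h).
$$

On $E$ we have $y_{i-1}^*\le y_n^*\le\mu_\Omega+\epsilon$, and hence $u+\epsilon\le\mu_\Omega+4\epsilon+h$. The exceptional probabilities sum to $(3K+N+1)e^{-\zeta}\le\delta$. ∎

**Corollary 1.** *Fix $0\le\tau<\alpha<1$, and let $N=\lfloor K^\alpha\rfloor$ and $T=\lceil K^\tau\ell^6\rceil$. As $K\to\infty$:*

*(i) $\mathcal E=O(\omega)$ if $\alpha\ge(1+\tau)/2$, and $\mathcal E=\Theta(\sqrt\ell)$ otherwise.*

*(ii) $\mathcal E^{\rm round}=(\sqrt{1+\tau-\alpha}-\sqrt\alpha)_+\sqrt{2\ell}+O(\omega)$. If $\tau=0$, the same formula holds for $\mathcal E$.*

*Proof.* Run Algorithm 1 with $\epsilon=\ell^{-1/2}$ and $\delta=1/\ell$. Then $\Lambda=\Theta(\ell^{7/2})$, and the usual Gaussian tail estimates give $z=\phi(N)+O(\omega)$. Maximizing the rounded index loses at most $(1+z)\xi\le\epsilon$, so the algorithm can be run as a rounded rule.

Choose
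$$
h=\Big(\phi\big(\ell(1+\Lambda KT/N)\big)-z\Big)_+=\big(\phi(KT/N)-\phi(N)\big)_++O(\omega).
$$
The probability in Theorem 3 is then at most $2/\ell$. By (1),
$$
\mathbb E\mu_{\Omega'}-\mathbb E\mu_\Omega\le h+O(\ell^{-1/2}),
$$
uniformly over priors and competitors. This proves the upper bounds.

For $\alpha<(1+\tau)/2$, Theorem 2 gives the lower bounds on average over labellings, and so for at least one labelling. Each labelling has $R_T^*(G)=O(\ell^{-1/2})$. For the other values of $\alpha$, the prior $G=0$ shows that $\mathcal E\ge0$. ∎

**Comparison with BayesGap.** The analysis of BayesGap sets aside $K$ pulls, one for each arm. Theorem 1 shows that no analysis valid for all priors can reduce its budget to $K^{1-c}$ times a polynomial in the optimal budget, for any $c>0$. Changing the exploration constant or the recommendation rule does not help.

Changing the acquisition function does help: when polylogarithmically many pulls suffice, the exponent of $K$ falls from $1$ to $1/2$. By Theorem 2, going below $1/2$ requires giving the decision rule more than the marginals.

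## 7 Conclusion

In the worst case over centred Gaussian priors with bounded variances, exact inference combined with a marginal decision rule turns a budget of $T$ into about $\sqrt{KT}$. A random initial design followed by UCB attains this, and BayesGap does not.

These results leave room for better bounds on particular kernels. Our examples are high-dimensional, and those of Theorem 2 contain many equivalent arms. The lower bounds do not apply to rules that use the locations of the arms or their joint posterior.

One constant remains open. For unrounded marginals and $0<\tau<\alpha<(1+\tau)/2$, we have shown that $\mathcal E/\sqrt{2\ell}$ lies asymptotically between $\sqrt{(1+\tau)/2}-\sqrt\alpha$ and $\sqrt{1+\tau-\alpha}-\sqrt\alpha$. We do not know whether a rule can beat the latter value by reading very small changes in the marginals.

## A Lemmas

In the first two lemmas the prior is $\mathcal N(\bar\mu,\Sigma)$, with an arbitrary mean. We write $v_k(t)=\Sigma_{kk}-\hat\sigma_{kt}^2$ for the variance of arm $k$ explained by the first $t$ pulls. This quantity is nondecreasing in $t$ and depends only on which arms were pulled.

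**Lemma A1.** *For any policy, any arm $k$, and $x,\eta>0$,*
$$
\Pr\big(\exists t:\ v_k(t)\le\eta\ \text{ and }\ \hat\mu_{kt}-\bar\mu_k\ge x\big)\le e^{-x^2/(2\eta)}.
$$
*The same bound holds for downward deviations.*

*Proof.* Given the past and the next arm, the increment of $\hat\mu_{kt}$ is centred Gaussian with variance $v_k(t+1)-v_k(t)$. For any real $s$, the process
$$
\exp\big(s(\hat\mu_{kt}-\bar\mu_k)-s^2v_k(t)/2\big)
$$
is thus a positive martingale starting at one. Apply the maximal inequality with $s=\pm x/\eta$. ∎

**Lemma A2.** *Suppose $\|\Sigma\|\le\lambda$, and $\bar\mu_k+w\sqrt{\Sigma_{kk}}\le u$ for all $k$, where $w\ge0$. Then, for all $x,\eta>0$, every policy with budget $T$ satisfies*
$$
\Pr(\mu_\Omega>u+x)\le Ke^{-x^2/(2\eta)}+(1+T\lambda/\eta)\,Q(w).
$$

*Proof.* We may assume that the policy makes exactly $T$ pulls. Let $\Sigma_T$ be the final posterior covariance. The matrix $\Sigma-\Sigma_T$ has rank at most $T$ and satisfies $0\preceq\Sigma-\Sigma_T\preceq\Sigma$. Hence, on every run,
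$$
\sum_kv_k(T)=\operatorname{tr}(\Sigma-\Sigma_T)\le T\lambda.\tag{5}
$$

Let $\mathcal H_t$ contain the first $t$ pulls and rewards together with the next decision, which is $\Omega$ when $t=T$. Let $t_k$ be the largest $t\le T$ with $v_k(t)\le\eta$. Since $v_k(t+1)$ is $\mathcal H_t$-measurable, $t_k$ is a stopping time. Define
$$
D_k=\{t_k<T\}\cup\{t_k=T,\ \Omega=k\},\qquad C_k=\{\hat\mu_{k,t_k}\le\bar\mu_k+x\}.
$$
Both events belong to $\mathcal H_{t_k}$, and $\Omega=k$ implies $D_k$. By (5), at most $1+T\lambda/\eta$ of the events $D_k$ occur. By Lemma A1, $C_k$ fails with probability at most $e^{-x^2/(2\eta)}$.

On $C_k$ we have $\hat\mu_{k,t_k}+w\hat\sigma_{k,t_k}\le u+x$, and so $\Pr(\mu_k>u+x\mid\mathcal H_{t_k})\le Q(w)$. Therefore
$$
\Pr(\mu_\Omega>u+x)\le\sum_k\Pr(C_k^c)+Q(w)\sum_k\Pr(D_k),
$$
which gives the claim. ∎

**Lemma A3.** *Suppose $G_{kk}\le1$ for all $k$, and let $\zeta\ge1$. After $n_0$ independent uniform pulls, with probability at least $1-Ke^{-\zeta}$, the posterior covariance has operator norm at most $2K\max(8\zeta,\sigma^2)/n_0$.*

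*Proof.* We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $K\times K$ matrices have norms at most $1/\rho$ and their sum has mean $I$, then the sum is at least $I/2$ except with probability $Ke^{-\rho/8}$.

Write $G=XX^\top$, where $X$ is square and has rows $x_k^\top$ of norm at most one. Let $V=\sum_{t\le n_0}x_{a_t}x_{a_t}^\top$. The posterior covariance is $XA^{-1}X^\top$, where $A=I+\sigma^{-2}V$.

Put $\rho=8\zeta$ and $W=\rho I+(n_0/K)X^\top X$. Split $\rho I$ into $\lceil\rho\rceil$ equal parts. Then $W^{-1/2}(\rho I+V)W^{-1/2}$ is a sum to which the Chernoff bound applies. With the stated probability,
$$
A\succeq\frac{\rho I+V}{\max(\rho,\sigma^2)}\succeq\frac W{2\max(\rho,\sigma^2)}\succeq\frac{n_0\,X^\top X}{2K\max(\rho,\sigma^2)}.
$$
The claim follows because $\|XA^{-1}X^\top\|=\|A^{-1/2}X^\top XA^{-1/2}\|$. ∎
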